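\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Limits of Variable Diffusion in Growing Consensus Networks with Path Branches and Irrevocable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus over a fixed lattice core with long path branches behaves like a diffusion system. For equal branches and mean diffusion parameter $\hat\Theta$, a parabolic profile is known to raise the convergence rate from $\pi^2\hat\Theta/4$ to the optimal value $3\hat\Theta$. That profile depends on the branch length. Here we determine how far this dependence can be removed. The $p\ge2$ branches grow, each edge receives a positive symmetric weight that is never changed, and the rate is compared, as the network becomes large, with the optimum for the same total weight. When the branches grow evenly, the best rate that can be guaranteed is $\mu_\star\hat\Theta$, where $\mu_\star\approx2.654$ is given by Bessel zeros. It is attained by a power law. When they grow in an arbitrary order and $p$ is large, the smallest loss factor of weights fixed in advance is asymptotic to $e\,p^{1/3}\ln p/(3\sqrt[3]{2})$. For weights that may depend on the past growth it has order exactly $p^{1/3}$, whereas constant weights lose at least order $p^{2/3}$. On a path that may grow at either end, the optimal loss factor is exactly $12/\pi^2$, so no rule has a better guarantee than the constant diffusion parameter. For the evenly growing star, power laws also give the best guarantees on robustness.
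\end{abstract}

\begin{IEEEkeywords}
Distributed Consensus, Diffusion System, Convergence Rate, Growing Network, Competitive Ratio
\end{IEEEkeywords}

\section{Introduction}

In a distributed consensus algorithm, agents compute the average of their initial states by communicating with their neighbors. In continuous time, the convergence rate is the second smallest eigenvalue $\lambda_2$ of the weighted Laplacian matrix \cite{OM}. Maximizing this eigenvalue for a given total weight is a convex problem. It was solved for trees by Fiedler \cite{Fiedler}, and its dual is a graph embedding problem \cite{SBXD,GHW}.

Long chains of agents can be described by diffusion equations \cite{Sarlette,Pilloni}. Jafarizadeh \cite{Source}, building on \cite{Quantum}, considered a lattice core carrying $p$ path branches of $q$ edges each and allowed the diffusion parameter to vary along the branches. For the symmetric star with total weight $D$, put $\hat\Theta=D/(pq^3)$. The profile $\frac32\hat\Theta(1-\xi^2)$ then has the optimal rate $3\hat\Theta$, while the constant profile has the rate $\pi^2\hat\Theta/4\approx2.467\hat\Theta$.

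The edge at depth $j$ has position $\xi=j/q$, so the parabola requires knowledge of $q$. When the branches are extended, the existing edges have to be retuned. Constant weights need no retuning. It is natural to ask whether the design of \cite{Source} can be improved so that it shares this property and keeps its speed. Earlier work on growing consensus networks lets the designer select the new edges \cite{GB,LCH}, and adaptive schemes keep changing the existing weights \cite{KHB}. We are not aware of earlier bounds for the case in which the growth is imposed and the weights are irrevocable.

In this paper we answer the question for a fixed core and $p\ge2$ path branches, in the limit of many agents. If the branches grow evenly, the best guaranteed rate is $\mu_\star\hat\Theta$ with $\mu_\star\approx2.654$. Thus about $35\%$ of the gain in \cite{Source} can be kept, and no more. If the order of growth is arbitrary, we measure a rule by its worst-case loss against the fully retuned optimum, as in competitive analysis \cite{BE}. For large $p$, we find the optimal loss of weights fixed in advance, including the leading constant. We also find the optimal loss of weights that depend on the past, within a factor smaller than two. The orders are $p^{1/3}\ln p$ and $p^{1/3}$. For a path that may grow at either end, we prove that none of the gain in \cite{Source} can be guaranteed.

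Section \ref{sec:model} describes the model, and Section \ref{sec:limit} compares arbitrary weights with power laws. Even and uneven growth are treated in Sections \ref{sec:even} and \ref{sec:uneven}. Section \ref{sec:star} contains the two results that are specific to stars, and Section \ref{sec:end} is the conclusion. The lemmas are proved in the appendices.

\section{Consensus Algorithm on a Growing Network}
\label{sec:model}

The lattice core is a fixed finite connected graph $\mathcal G$. Each of $p\ge2$ path branches is rooted at a vertex of $\mathcal G$. A star is the case in which $\mathcal G$ is a single vertex. Branch $\alpha$ has agents $(\alpha,1),\dots,(\alpha,\ell_\alpha)$ and root $(\alpha,0)$. The edge between $(\alpha,j-1)$ and $(\alpha,j)$ has weight $W_{\alpha,j}>0$. We write $n$ for the number of agents and $D$ for the sum of all weights, including those of the core.

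The states obey $\dot{\boldsymbol X}=-\boldsymbol L_w\boldsymbol X$. The convergence rate is
\begin{equation}\label{eq:rayleigh}
\lambda_2=\min_f\frac{\En(f)}{\Var(f)},
\end{equation}
where $f$ ranges over nonconstant real or complex vectors and
\[
\En(f)=\sum_{\{u,v\}}W_{uv}|f(u)-f(v)|^2,\qquad
\Var(f)=\sum_v|f(v)|^2-\frac1n\Big|\sum_vf(v)\Big|^2 .
\]
If $f$ is supported on at most $m$ agents, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:support}
\Var(f)\ge(1-m/n)\sum_v|f(v)|^2 .
\end{equation}

Let $1/V$ be the largest rate that the current graph admits with total weight one. The \emph{loss} of the installed weights is
\begin{equation}\label{eq:loss}
\rho=\frac{D}{V\lambda_2}\ge1 .
\end{equation}
This is the factor by which the rate would increase if the same total weight were redistributed optimally.

A \emph{growth sequence} is an infinite sequence $\alpha_1,\alpha_2,\dots$ of branch indices. The branches start empty, and step $t$ appends one agent to branch $\alpha_t$. An \emph{online rule} first chooses positive weights for the core. At step $t$ it chooses the weight of the new edge as a function of $\alpha_1,\dots,\alpha_t$. No weight is changed afterwards. The rule is \emph{preset} if $W_{\alpha,j}$ depends only on $(\alpha,j)$. Rules may depend on $p$ and on the core.

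The \emph{competitive ratio} of a rule is the supremum of $\limsup_{t\to\infty}\rho$ over all growth sequences. Its infima over online rules and over preset rules are denoted by $R_{\rm on}$ and $R_{\rm pre}$.

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, with the core, $p$ and the rule fixed. The symbol $o_p(1)$ denotes a quantity that tends to zero as $p\to\infty$, uniformly in the core. Define the resistances
\[
r_{\alpha,i}=\sum_{j=1}^i\frac1{W_{\alpha,j}},\qquad
r_{\mathcal G}=\sum_{e\text{ an edge of }\mathcal G}\frac1{W_e}.
\]
The following standard estimate separates the branches from the core.

\begin{lemma}\label{lem:rate}
Let $T_\alpha$ be the largest eigenvalue of the matrix $(r_{\alpha,\min(i,k)})_{i,k=1}^{\ell_\alpha}$, with $T_\alpha=0$ for an empty branch. Then
\[
\frac1{\lambda_2}\le\max_\alpha T_\alpha+n\,r_{\mathcal G},\qquad
T_\alpha\le\ell_\alpha\,r_{\alpha,\ell_\alpha}.
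\]
\end{lemma}
The proof is in Appendix \ref{app:rate}. To estimate $V$, put
\[
L=\max_\alpha\ell_\alpha,\qquad S=\sum_\alpha\ell_\alpha^3,\qquad M=(S-L^3)^{1/3}.
\]
For fixed $p$, the length $L$ has order $n$ and $S$ has order $n^3$. We call the network \emph{balanced} if $2L^2\le\sum_\alpha\ell_\alpha^2$.

\begin{lemma}\label{lem:opt}
The following hold uniformly in the branch lengths.
\begin{enumerate}
\item $V\le(1+o(1))S/3$.
\item If the network is balanced, then $V\ge(1-o(1))S/3$.
\item If it is not balanced, then $M\le L$ and $V\ge(1-o(1))(L+M)^3/12$.
\end{enumerate}
In particular, $V\ge(1-o(1))S/12$ in all cases.
\end{lemma}
The proof, in Appendix \ref{app:opt}, uses the weights of \cite{Fiedler,Source} and the embedding bound of \cite{SBXD,GHW}.

\begin{remark}
Our rules are deterministic. If a randomized rule has finite mean weights, these means form a deterministic rule. Since $\lambda_2$ is concave in the weights, our lower bounds on $\rho$ also hold for $\mathbb E D/(V\,\mathbb E\lambda_2)$, with a growth sequence that does not depend on the random choices.
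\end{remark}

\section{Continuum Limit of Irrevocable Weights}
\label{sec:limit}

An arbitrary sequence of weights need not have a continuum limit. It can nevertheless be compared with a single power law. Let $B_1,B_2,\dots$ be positive numbers and put $B(x)=\sum_{j\le x}B_j$. The \emph{order} of the sequence is
\[
\sigma=\limsup_{x\to\infty}\frac{\ln B(x)}{\ln x}\in[0,\infty].
\]
For a continuous real function $k$ on $[0,1]$ and $x\ge1$, define
\[
\langle k\rangle_x=\frac1{B(x)}\sum_{j\le x}B_j\,k(j/x),\qquad
[k]_\sigma=\sigma\int_0^1k(\xi)\,\xi^{\sigma-1}d\xi ,
\]
with the conventions $[k]_0=k(0)$ and $[k]_\infty=k(1)$.

\begin{lemma}\label{lem:scale}
For every positive sequence of order $\sigma$ and every continuous $k$,
\[
\liminf_{q\to\infty,\ q\in\mathbb N}\langle k\rangle_q\le[k]_\sigma .
\]
\end{lemma}
The proof is in Appendix \ref{app:scale}.

\begin{remark}
The idea of this lemma is classical. It is a form of P\'olya's comparison for functions of finite order, used in the theory of regular variation \cite{BGT}. The same principle underlies Gal's theorem on the minimax optimality of geometric search strategies \cite{AG}. We need a version in which $k$ may change sign and one $\sigma$ serves for all $k$.
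\end{remark}

The diffusion parameter $\sigma\xi^{\sigma-1}$ has mean one. Its rate on a branch held at zero at the root is
\begin{equation}\label{eq:F}
F(\sigma)=\inf\Big\{[\Phi'^2]_\sigma:\ \Phi\in C^1[0,1],\ \Phi(0)=0,\ \int_0^1\Phi^2d\xi=1\Big\}.
\end{equation}
We use this definition for all $\sigma\in[0,\infty]$ and call the functions $\Phi$ in it \emph{admissible}. Let $z_\nu$ be the first positive zero of the Bessel function $J_\nu$.

\begin{lemma}\label{lem:F}
If $\sigma\notin(0,2)$, then $F(\sigma)=0$. If $0<\sigma<2$, then
\begin{equation}\label{eq:bessel}
F(\sigma)=\frac{\sigma(3-\sigma)^2}{4}\,z_{-1/(3-\sigma)}^2<\frac12\,\sigma(2-\sigma)(8-3\sigma),
\end{equation}
and a branch of length $q$ with weights $j^{\sigma-1}$ has $T_\alpha=(1+o(1))\,\sigma q^{3-\sigma}/F(\sigma)$. The maximum $\mu_\star=\max_\sigma F(\sigma)$ exists, and $2.65<F(3/4)\le\mu_\star<2.70$.
\end{lemma}
The proof is in Appendix \ref{app:F}. Numerical evaluation of \eqref{eq:bessel} gives $\mu_\star\approx2.654$, at $\sigma\approx0.76$.

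We also record that, for admissible $\Phi$, uniform continuity of $\Phi'$ gives
\begin{equation}\label{eq:energy}
\sum_{j=1}^qB_j\Big(\Phi\big(\tfrac jq\big)-\Phi\big(\tfrac{j-1}q\big)\Big)^2
=\frac{B(q)}{q^2}\Big(\langle\Phi'^2\rangle_q+o(1)\Big),
\end{equation}
with an error that is uniform in the numbers $B_j$.

\section{Evenly Growing Branches}
\label{sec:even}

In this section the branches are extended in rounds, so that all of them have length $q$ after round $q$. A rule then amounts to positive core weights and an infinite array of positive weights $W_{\alpha,j}$. Different branches may have different weights. The \emph{order of the array} is the order of $B_j=\sum_\alpha W_{\alpha,j}$. After round $q$ we put $\hat\Theta=D/(pq^3)$. By Lemma \ref{lem:opt}, the retuned optimum is $(3+o(1))\hat\Theta$.

\begin{theorem}\label{thm:even}
Fix any core and $p\ge2$. Under even growth, every array of order $\sigma$ satisfies
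\begin{equation}\label{eq:even}
\liminf_{q\to\infty}\frac{\lambda_2}{\hat\Theta}\le F(\sigma).
\end{equation}
For $0<\sigma<2$, equality holds for $W_{\alpha,j}=j^{\sigma-1}$ and any positive core weights. Hence the largest possible value of the left side is exactly $\mu_\star$.
\end{theorem}

\begin{proof}
Let $\Phi$ be admissible and let $\omega$ be a primitive $p$th root of unity. Following the Fourier decomposition in \cite{Source}, take $f(\alpha,j)=\omega^\alpha\Phi(j/q)$, with $f=0$ on the core. The entries of $f$ sum to zero, so $\Var(f)=(1+o(1))pq$. Its energy is \eqref{eq:energy}. Since $B(q)\le D$, formula \eqref{eq:rayleigh} gives
\[
\lambda_2/\hat\Theta\le\langle\Phi'^2\rangle_q+o(1).
\]
Apply Lemma \ref{lem:scale} and take the infimum over $\Phi$ to obtain \eqref{eq:even}.

The array $W_{\alpha,j}=j^{\sigma-1}$ has order $\sigma$, and $\hat\Theta=(1+o(1))q^{\sigma-3}/\sigma$. Because $\sigma<2$, we have $nr_{\mathcal G}=O(q)=o(q^{3-\sigma})$. Lemmas \ref{lem:rate} and \ref{lem:F} now give $\lambda_2/\hat\Theta\ge F(\sigma)-o(1)$.
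\end{proof}

\begin{remark}
The smallest loss that can be guaranteed under even growth is $3/\mu_\star\approx1.130$. Constant weights have loss $12/\pi^2\approx1.216$. The weights $j^{-1/4}$ are very close to optimal, and each edge needs only its distance from the core to compute them.
\end{remark}

\section{Unevenly Growing Branches}
\label{sec:uneven}

We now allow every growth sequence. The main difficulty is that a single branch may become long after most of the weight has been spent on the others.

\subsection{Preset Weights}

\begin{theorem}\label{thm:preset}
As $p\to\infty$, uniformly in the core,
\[
R_{\rm pre}=(1+o_p(1))\,\frac{e}{3\sqrt[3]2}\;p^{1/3}\ln p .
\]
The weights $W_{\alpha,j}=j^{\,1-3/\ln p}$ attain this asymptotic value. Constant weights have competitive ratio at least $(2^{8/3}/\pi^2-o_p(1))\,p^{2/3}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Consider a preset array of order $\sigma$ with competitive ratio smaller than $R<\infty$. Fix $\theta\in(1/p,1)$. Let $\mathcal N_{\alpha,q}$ be the network in which branch $\alpha$ has length $q$ and the others have length $\lfloor\theta q\rfloor$.

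For all large $q$ and all $\alpha$, the loss on $\mathcal N_{\alpha,q}$ is at most $R$. Indeed, all lengths tend to infinity with $q$. Infinitely many exceptions would therefore contain an infinite nested family, which lies on one growth sequence.

Let $\Phi$ be admissible. On $\mathcal N_{\alpha,q}$ take $f_\alpha(\alpha,j)=\Phi(j/q)$, and $f_\alpha=0$ elsewhere. By \eqref{eq:support} and Lemma \ref{lem:opt},
\[
\Var(f_\alpha)\ge(1-o(1))\,q\Big(1-\frac1{p\theta}\Big),\qquad
V\le(1+o(1))\,\frac{q^3(1+p\theta^3)}3 .
\]
The total weight of $\mathcal N_{\alpha,q}$ is at most $RV\lambda_2$, and hence at most $(1+o(1))Rc\,q^2\En(f_\alpha)$, where
\[
c=\frac{1+p\theta^3}{3\,(1-1/(p\theta))}.
\]
Sum over $\alpha$ and use \eqref{eq:energy} with $B_j=\sum_\alpha W_{\alpha,j}$. The result is
\[
B(q)+(p-1)B(\theta q)\le Rc\,B(q)\big(\langle\Phi'^2\rangle_q+o(1)\big).
\]
Let $\chi$ be continuous with $0\le\chi\le\mathbf 1_{[0,\theta]}$. Apply Lemma \ref{lem:scale} to $k=Rc\,\Phi'^2-1-(p-1)\chi$ and take the infimum over $\Phi$. This gives
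\[
1+(p-1)[\chi]_\sigma\le Rc\,F(\sigma).
\]
Thus $F(\sigma)>0$, and so $0<\sigma<2$. As $\chi$ increases to $\mathbf 1_{[0,\theta)}$, the left side tends to $1+(p-1)\theta^\sigma\ge p\theta^\sigma$. Therefore
\begin{equation}\label{eq:presetlow}
R\ge\frac{3p\,\theta^\sigma}{(1+p\theta^3)F(\sigma)}\Big(1-\frac1{p\theta}\Big).
\end{equation}

Constant weights have $\sigma=1$ and $F(1)=\pi^2/4$. The choice $\theta=(2p)^{-1/3}$ proves the last assertion of the theorem.

For a general array take $\theta=(2/p)^{1/3}$ and write $\sigma=2-\varepsilon$. By \eqref{eq:bessel}, $F(\sigma)\le\varepsilon(2+3\varepsilon)\le2\varepsilon e^{3\varepsilon/2}$. Put $b=\frac13\ln(p/2)-\frac32$. Since $e^y\ge ey$, inequality \eqref{eq:presetlow} yields
\[
R\ge(1-o_p(1))\Big(\frac p2\Big)^{1/3}\frac{e^{b\varepsilon}}{\varepsilon}
\ge(1-o_p(1))\Big(\frac p2\Big)^{1/3}e\,b .
\]
The error term does not depend on the array, so this is the required lower bound.

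\emph{Upper bound.} Let $p\ge21$, $\varepsilon=3/\ln p<1$ and $\sigma=2-\varepsilon$. Take $W_{\alpha,j}=j^{1-\varepsilon}$ and any positive core weights. Then $r_{\alpha,i}\le i^\varepsilon/\varepsilon$. By Lemma \ref{lem:rate} and summation of the weights,
\[
\frac1{\lambda_2}\le(1+o(1))\frac{L^{3-\sigma}}\varepsilon,\qquad
D=\frac{1+o(1)}{\sigma}\sum_\alpha\ell_\alpha^\sigma .
\]
H\"older's inequality gives $\sum_\alpha\ell_\alpha^\sigma\le L^\sigma+p^{1-\sigma/3}M^\sigma=L^\sigma+e\,p^{1/3}M^\sigma$. For a balanced network, Lemma \ref{lem:opt} therefore gives
\[
\rho\le\frac{3+o(1)}{\sigma\varepsilon}\Big(1+e\,p^{1/3}\,\frac{L^{3-\sigma}M^\sigma}{L^3+M^3}\Big).
\]
The last fraction is at most $(\sigma/3)^{\sigma/3}(1-\sigma/3)^{1-\sigma/3}=2^{2/3}/3+o_p(1)$. Also $3/(\sigma\varepsilon)=(\frac12+o_p(1))\ln p$. This is the claimed value.

If the network is not balanced, then $\sum_\alpha\ell_\alpha^\sigma\le p^{\varepsilon/2}(2L^2)^{\sigma/2}\le2e^{3/2}L^\sigma$ and $V\ge(1-o(1))L^3/12$. Hence $\rho\le(8e^{3/2}+o(1))\ln p$, which is of smaller order.
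\end{proof}

\begin{remark}
Under even growth the best weights decrease away from the core, as in \cite{Source}. With many unevenly growing branches, the asymptotically optimal weights above increase almost linearly. In the proof of the upper bound, this increase keeps the resistance of a long branch small.
\end{remark}

\subsection{Weights Depending on the Past Growth}

The logarithm can be removed if each new edge is told one number describing the current network.

\begin{theorem}\label{thm:online}
As $p\to\infty$, uniformly in the core,
\[
(2^{4/3}-o_p(1))\,p^{1/3}\le R_{\rm on}\le(2^{2/3}\pi+o_p(1))\,p^{1/3}.
\]
The upper bound is achieved with any positive core weights and
\begin{equation}\label{eq:rule}
W_{\alpha,j}=\min\Big\{\sqrt p,\ 1+\frac{(j-1/2)^2}{s^2}\Big\},\qquad s=\frac{M}{p^{1/3}} .
\end{equation}
Here $M$ is evaluated just after the edge is added, and the weight is $\sqrt p$ if $s=0$.
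\end{theorem}

\begin{proof}
\emph{Upper bound.} Call a new edge a record if it increases $L$. At any time there have been $L$ records. Each of them leaves $s$ unchanged and has weight at most $\sqrt p$.

Any other edge, at depth $j$, increases $M^3=ps^3$ by $j^3-(j-1)^3\ge3(j-\frac12)^2$. If it changes $s$ from $s_-$ to $s_+$, then
\[
\frac{(j-1/2)^2}{s_+^2}\le\frac{p\,(s_+^3-s_-^3)}{3s_+^2}\le p\,(s_+-s_-).
\]
By H\"older's inequality the number of such edges is $\sum_\alpha\ell_\alpha-L\le p^{2/3}M=ps$, where $s$ now denotes the current value. Summing gives
\[
D\le2ps+\sqrt p\,L+O(1).
\]
Since $s$ never decreases, every branch satisfies
\[
r_{\alpha,\ell_\alpha}\le\frac L{\sqrt p}+\sum_{j\ge1}\frac{s^2}{s^2+(j-1/2)^2}
\le\frac L{\sqrt p}+\frac{\pi s}2+1 .
\]
Lemma \ref{lem:rate} now gives
\begin{equation}\label{eq:product}
\frac D{\lambda_2}\le\pi p^{1/3}M^2L+\Big(2+\frac\pi2\Big)p^{1/6}ML^2+L^3+O(n^2).
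\end{equation}
We have $3M^2L/(L^3+M^3)\le2^{2/3}$ in general, and $12M^2L/(L+M)^3\le3/2<2^{2/3}$ when $M\le L$. Lemma \ref{lem:opt} thus shows that $M^2L/V\le2^{2/3}+o(1)$ in both of its cases. Moreover, $ML^2$ and $L^3$ are at most $S\le(12+o(1))V$. Dividing \eqref{eq:product} by $V$ yields
\[
\limsup\rho\le2^{2/3}\pi\,p^{1/3}+(24+6\pi)\,p^{1/6}+12 .
\]

\emph{Lower bound.} Fix an online rule and any finite prefix of a growth sequence. Let $q$ exceed all the current branch lengths, and put
\[
m_j=\big\lceil p\min\{1,(q/j)^4\}\big\rceil,\qquad
J=\lfloor p^{1/4}q\rfloor,\qquad L=\lceil(2p)^{1/3}q\rceil .
\]
Then $m_j$ is nonincreasing, $m_j=p$ for $j\le q$, and $m_j=1$ for $j>J$. First extend all branches to length $q$. Then, for $j=q+1,\dots,L$, extend by one edge the $m_j$ branches of largest resistance among the $m_{j-1}$ branches of length $j-1$.

Let $B_j$ be the total weight at depth $j$. Let $\bar r_j$ be the mean of $r_{\alpha,j}$ over the $m_j$ branches that reach this depth, with $\bar r_0=0$. Discarding the smallest resistances does not lower the mean. The mean of $1/W_{\alpha,j}$ over these branches is at least $m_j/B_j$. Hence $\bar r_j\ge\bar r_{j-1}+m_j/B_j$.

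The unique branch $\beta$ that reaches length $L$ has the largest resistance at depth $J$. By the Cauchy--Schwarz inequality,
\[
r_{\beta,J}\ge\sum_{j\le J}\frac{m_j}{B_j}\ge\frac1D\Big(\sum_{j\le J}\sqrt{m_j}\Big)^2,
\]
where $D$ is the final total weight. Take $f(\beta,j)=\min\{1,r_{\beta,j}/r_{\beta,J}\}$, and $f=0$ elsewhere. Then $\En(f)=1/r_{\beta,J}$. Since $n\ge pq$, inequality \eqref{eq:support} gives
\[
\rho\ge\frac1V\Big(\sum_{j\le J}\sqrt{m_j}\Big)^2(L-J)\Big(1-\frac L{pq}\Big).
\]
As $q\to\infty$, comparison with integrals gives
\[
\sum_{j\le J}\sqrt{m_j}\ge\sqrt p\,q\,(2-p^{-1/4}-o(1))
\]
and
\[
\frac S3\le\sum_{j\le L}m_jj^2\le(1+o(1))\Big(\frac43pq^3+\frac{L^3}3\Big)=(2+o(1))\,pq^3 .
\]
By Lemma \ref{lem:opt}, it follows that
\[
\rho\ge\frac12\,(2-p^{-1/4})^2\big((2p)^{1/3}-p^{1/4}\big)\Big(1-\frac{(2p)^{1/3}}p\Big)-o(1).
\]
The main term is $(2^{4/3}-o_p(1))p^{1/3}$. The prefix was arbitrary, so the construction can be repeated with $q\to\infty$ along a single growth sequence.
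\end{proof}

\section{Star Topology}
\label{sec:star}

In this section the core is a single vertex.

\subsection{Star with Two Branches}

For $p=2$ the network is a path, and each step extends one of its two ends. If the ends grow evenly, Theorem \ref{thm:even} gives a loss of about $1.130$. The next theorem shows that this advantage over constant weights disappears when the order of growth is unknown.

\begin{theorem}\label{thm:path}
For a path that may grow at either end, $R_{\rm on}=R_{\rm pre}=12/\pi^2$. This value is attained by constant weights.
\end{theorem}

\begin{proof}
A path has $V=n(n^2-1)/12$ \cite{Fiedler,Source}. With unit weights, $D=n-1$ and $\lambda_2=2-2\cos(\pi/n)$, so $\rho\to12/\pi^2$.

For the lower bound, number the $m=n-1$ edges from either end and call their weights $B_1,\dots,B_m$. The vector $f(i)=\cos(\pi i/m)$, $0\le i\le m$, has
\[
\Var(f)=\frac m2+1,\qquad
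\En(f)=\frac{\pi^2D}{m^2}\big(\langle\sin^2\pi\xi\rangle_m+O(1/m)\big).
\]
Therefore
\begin{equation}\label{eq:pathtest}
\frac1\rho\le\frac{\pi^2}{12}\big(1-\langle\cos2\pi\xi\rangle_x+O(1/m)\big)
\qquad(m\le x<m+1),
\end{equation}
with an absolute constant in the error term.

Fix an online rule and $\delta>0$. We claim that every finite prefix has a proper finite extension on which $1/\rho<\frac{\pi^2}{12}(1+2\delta)$. Applying the claim repeatedly with $\delta\to0$ proves the theorem.

Suppose that the claim fails for some prefix. By \eqref{eq:pathtest}, there is an $m_0$ such that every extension with $m\ge m_0$ edges satisfies
\begin{equation}\label{eq:cos}
\langle\cos2\pi\xi\rangle_x\le-\delta\qquad(m\le x<m+1)
\end{equation}
for both numberings of its edges. Call these extensions \emph{long}.

\emph{Step 1: growth at one end has order between $1$ and $2$.} Take a long extension with $m$ edges. Number the edges from one end, and let the other end grow forever. The rule produces a sequence $B_1,B_2,\dots$ of some order $\sigma$, and \eqref{eq:cos} holds for all $x\ge m$. Lemma \ref{lem:scale} with $k=-\cos2\pi\xi$ gives $[\cos2\pi\xi]_\sigma\le-\delta$. This excludes $\sigma=0$ and $\sigma=\infty$.

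For an integrable convex function $\phi$ on $(0,1)$,
\[
\int_0^1\phi(\xi)\cos2\pi\xi\,d\xi
=\int_0^{1/4}\big(\phi(\xi)+\phi(1-\xi)-\phi(\tfrac12-\xi)-\phi(\tfrac12+\xi)\big)\cos2\pi\xi\,d\xi\ge0 .
\]
The function $\xi^{\sigma-1}$ is convex for $0<\sigma\le1$ and for $\sigma\ge2$. Hence $1<\sigma<2$.

\emph{Step 2: a constraint on the weights already installed.} Define
\[
h(\xi)=\frac{1-\cos2\pi\xi}{4\pi^2\xi},\qquad\text{so that}\qquad
h'(\xi)=\int_0^1u\cos(2\pi u\xi)\,du .
\]
The function $h$ is smooth on $[0,1]$ and positive on $(0,1)$. It satisfies $h(0)=h(1)=0$ and $h'(1)=0$. The substitution $x=y/u$ gives
\[
\int_y^\infty x^{-3}\cos(2\pi j/x)\,dx=y^{-2}h'(j/y).
\]
Since $\sigma<2$, the series $\sum_jB_jj^{-2}$ converges. We may therefore multiply \eqref{eq:cos} by $x^{-3}B(x)$, integrate over $x\ge m$, and interchange the sum and the integral. Taking $y=\max\{j,m\}$ for the $j$th term, we obtain
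\[
0\ge\frac1{m^2}\sum_{j\le m}B_j\,h'(j/m)+h'(1)\sum_{j>m}\frac{B_j}{j^2}.
\]
The last term vanishes, whatever weights the rule chooses in the future. Thus
\begin{equation}\label{eq:constraint}
\sum_{j\le m}B_j\,h'(j/m)\le0 .
\end{equation}
This holds for every long extension and for both numberings of its edges.

\emph{Step 3: the constraint fails for the reversed numbering.} Fix one sequence from Step 1, of order $\sigma\in(1,2)$. When the path has $q\ge m$ edges, apply \eqref{eq:constraint} with the edges numbered from the growing end. This gives
\[
\sum_{j\le q}B_j\,h'\big((q+1-j)/q\big)\le0 .
\]
Hence $\liminf_q\langle k\rangle_q\ge0$ for $k(\xi)=-h'(1-\xi)$. Lemma \ref{lem:scale} and integration by parts now give
\[
0\le[k]_\sigma=-\sigma(\sigma-1)\int_0^1h(1-\xi)\,\xi^{\sigma-2}d\xi<0 .
\]
This contradiction proves the claim.
\end{proof}

\subsection{Robustness of the Symmetric Star}

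Sensitivity to noise is measured by $H$, where $H^2=\frac12\sum_{i\ge2}1/\lambda_i$ \cite{Young}. A smaller value means a more robust system. For $0<\sigma<2$ put
\[
U_p(\sigma)=\frac1{2\sigma(3-\sigma)}\Big(\frac{p-1}{2-\sigma}+\frac1{4-\sigma}\Big),
\]
and put $U_p(\sigma)=\infty$ otherwise.

\begin{theorem}\label{thm:robust}
On an evenly growing star with $p\ge2$ branches, every array of order $\sigma$ satisfies
\[
\limsup_{q\to\infty}\hat\Theta H^2\ge U_p(\sigma).
\]
For $0<\sigma<2$, equality holds for $W_{\alpha,j}=j^{\sigma-1}$.
\end{theorem}

\begin{proof}
The sum of the effective resistances over all unordered pairs of agents is $n\sum_{i\ge2}1/\lambda_i$ \cite{GBS}. An edge at depth $j$ separates $n_j=q-j+1$ agents from the rest. Therefore
\begin{equation}\label{eq:H}
2H^2=\frac1n\sum_{\alpha,j}\frac{n_j(n-n_j)}{W_{\alpha,j}}
\ge\frac{p^2}n\sum_{j=1}^q\frac{n_j(n-n_j)}{B_j}.
\end{equation}
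Put $a(\xi)=(1-\xi)(p-1+\xi)$. Let $g$ be continuous on $[0,1]$ and positive on $(0,1)$. The Cauchy--Schwarz inequality and a Riemann sum give
\[
2\hat\Theta H^2\ge(1-o(1))\,\frac{\big(\int_0^1\sqrt a\,g\,d\xi\big)^2}{\langle g^2\rangle_q}.
\]
If $\sigma$ is $0$ or $\infty$, take $g=\xi(1-\xi)$. By Lemma \ref{lem:scale} the denominator has lower limit zero, as required.

Otherwise take $g=\sqrt a\,\min\{\xi^{1-\sigma},N\}$. Then $[g^2]_\sigma\le\sigma\int_0^1\sqrt a\,g\,d\xi$. Apply Lemma \ref{lem:scale} and let $N\to\infty$ to get
\[
\limsup_{q\to\infty}2\hat\Theta H^2\ge\frac1\sigma\int_0^1a(\xi)\,\xi^{1-\sigma}d\xi=2U_p(\sigma).
\]
For $W_{\alpha,j}=j^{\sigma-1}$ with $0<\sigma<2$, relation \eqref{eq:H} is an equality. Multiplied by $\hat\Theta$, it converges to the same integral.
\end{proof}

\begin{remark}
The same order $\sigma$ appears in Theorems \ref{thm:even} and \ref{thm:robust}. On the evenly growing star, every rule with a positive guarantee on $\lambda_2/\hat\Theta$ is therefore matched or beaten, in both guarantees at once, by a single power law. The weights $j^{-1/4}$ improve on constant weights in both respects for every $p\ge2$; see Table \ref{tab}.
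\end{remark}

\begin{table}[h]
\centering
\caption{Limiting rate and robustness on the symmetric star (rounded). The first and last rows are from \cite{Source}.}
\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Weight at depth $j$ & Requires $q$ & $\lambda_2/\hat\Theta$ & $\hat\Theta H^2$\\\hline
$1$ & no & $2.467$ & $0.250(p-1)+0.083$\\\hline
$j^{-1/4}$ & no & $2.654$ & $0.237(p-1)+0.091$\\\hline
$(q+j)(q-j+1)$ & yes & $3$ & $0.231(p-1)+0.102$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:end}

We have studied variable diffusion on a fixed core with growing path branches, when symmetric weights cannot be retuned and the network becomes large. Under even growth, a power law keeps about a third of the gain of the parabolic profile, and no rule guarantees more. On a path with an unknown order of growth, constant weights are optimal. With many unevenly growing branches, variable weights reduce the loss from at least order $p^{2/3}$ to order $p^{1/3}\ln p$ if they are preset, and to order $p^{1/3}$ if they depend on the past. Both orders are optimal.

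The leading constant in Theorem \ref{thm:online} remains open, as do the exact competitive ratios for fixed $p\ge3$.

\appendices

\section{Proof of Lemma \ref{lem:rate}}
\label{app:rate}

Let $f$ be real. On branch $\alpha$ put $y_j=\sqrt{W_{\alpha,j}}\,(f(\alpha,j)-f(\alpha,j-1))$. Then
\[
f(\alpha,i)-f(\alpha,0)=\sum_{j\le i}\frac{y_j}{\sqrt{W_{\alpha,j}}}=:(Ay)_i,
\qquad AA^T=(r_{\alpha,\min(i,k)}).
\]
So $\|Ay\|^2\le T_\alpha\|y\|^2$, and $T_\alpha\le\operatorname{tr}AA^T\le\ell_\alpha r_{\alpha,\ell_\alpha}$.

Split $\En(f)=\En_b+\En_c$ into the contributions of the branches and of the core. Let $v^\circ$ be the root of the branch containing $v$, with $v^\circ=v$ on the core. Fix a core vertex $v_0$ and put $T=\max_\alpha T_\alpha$. We have shown that $\sum_v(f(v)-f(v^\circ))^2\le T\En_b$. The Cauchy--Schwarz inequality along a path in the core gives $(f(v^\circ)-f(v_0))^2\le r_{\mathcal G}\En_c$. Consequently
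\[
\Var(f)\le\sum_v(f(v)-f(v_0))^2
\le\Big(\sqrt{T\En_b}+\sqrt{nr_{\mathcal G}\En_c}\Big)^2
\le(T+nr_{\mathcal G})\,\En(f).
\]
The lemma follows from \eqref{eq:rayleigh}.

\section{Proof of Lemma \ref{lem:opt}}
\label{app:opt}

Give every core edge the weight $n^2$, and put $W_{\alpha,j}=\sum_{k=j}^{\ell_\alpha}k$. Then $D=S/3+O(n^2)$ and
\[
\sum_kr_{\alpha,\min(i,k)}\,k=\sum_{j\le i}\frac1{W_{\alpha,j}}\sum_{k=j}^{\ell_\alpha}k=i .
\]
Thus the positive matrix in Lemma \ref{lem:rate} has a positive eigenvector with eigenvalue one, and $T_\alpha=1$ on every nonempty branch. Hence $1/\lambda_2\le1+O(1/n)$. Since $V\le D/\lambda_2$, part 1 follows.

For the lower bounds, choose complex numbers $u_\alpha$ of modulus one. Take $f(\alpha,j)=ju_\alpha$, with $f=0$ on the core. For any weights we have $\En(f)\le D$. Therefore
\[
V\ge\Var(f)\ge\frac S3-\frac{\big|\sum_\alpha u_\alpha\ell_\alpha^2\big|^2}{4\sum_\alpha\ell_\alpha}-O(n^2).
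\]
If the network is balanced, the numbers $\ell_\alpha^2$ are the side lengths of a closed, possibly degenerate, planar polygon. We can then make $\sum_\alpha u_\alpha\ell_\alpha^2=0$, which proves part 2.

Otherwise take $u_\alpha=1$ on the longest branch and $u_\alpha=-1$ on the others. Write $\sum'$ for a sum over the others. Then $M^2\le\sum'\ell_\alpha^2<L^2$ and $M\le\sum'\ell_\alpha$. Hence
\[
V\ge\frac{L^3+M^3}3-\frac{(L^2-M^2)^2}{4(L+M)}-O(n^2)=\frac{(L+M)^3}{12}-O(n^2),
\]
which proves part 3.

\section{Proof of Lemma \ref{lem:scale}}
\label{app:scale}

By uniform continuity, $\langle k\rangle_x-\langle k\rangle_{\lfloor x\rfloor}\to0$. Suppose that the lemma fails. After subtracting a constant from $k$, we may assume that $[k]_\sigma<0$ and
\begin{equation}\label{eq:pos}
\sum_{j\le x}B_j\,k(j/x)\ge0\qquad\text{for all large real }x .
\end{equation}

If $\sigma=0$, choose $\eta,C>0$ and $\theta\in(0,1)$ such that $k\le-\eta$ on $[0,\theta]$ and $k\le C$ on $[0,1]$. Then \eqref{eq:pos} gives $B(x)\ge(1+\eta/C)B(\theta x)$ for large $x$. Iteration gives $\sigma>0$, a contradiction.

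If $\sigma=\infty$, choose the constants so that $k\le-\eta$ on $[\theta,1]$ instead. Then $B(x)\le(1+C/\eta)B(\theta x)$ for large $x$. Iteration gives $\sigma<\infty$, again a contradiction.

Let $0<\sigma<\infty$. By continuity there are $\eta,C>0$, $\theta\in(0,1)$ and $\tau_0\in(0,\sigma)$ such that, for all $\tau\in[\tau_0,\sigma]$,
\[
\int_y^1k(\xi)\,\xi^{\tau-1}d\xi\le
\begin{cases}-\eta,&0<y\le\theta,\\ C,&\theta<y\le1 .\end{cases}
\]
Define $\kappa>0$ by $\theta^{-\kappa}=1+\eta/(2C)$. Fix $\tau\in[\tau_0,\sigma)$ with $\sigma-\tau<\kappa$, and put $A(X)=\sum_{j\le X}B_jj^{-\tau}$.

The function $A$ is nondecreasing and $A(X)\ge X^{-\tau}B(X)$, so $A(X)\to\infty$. Summation by parts gives $A(X)=O(X^{\sigma-\tau+\epsilon})$ for every $\epsilon>0$. On the other hand,
\begin{align*}
\int_1^Xx^{-\tau-1}\sum_{j\le x}B_j\,k(j/x)\,dx
&=\sum_{j\le X}B_jj^{-\tau}\int_{j/X}^1k(\xi)\,\xi^{\tau-1}d\xi\\
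&\le-\eta A(\theta X)+C\big(A(X)-A(\theta X)\big).
\end{align*}
By \eqref{eq:pos}, the left side is bounded below. Since $A(\theta X)\to\infty$, we get $A(X)\ge\theta^{-\kappa}A(\theta X)$ for all large $X$. Thus $A(X)$ is eventually at least a positive multiple of $X^\kappa$. This contradicts the upper bound when $\epsilon<\kappa-(\sigma-\tau)$.

\section{Proof of Lemma \ref{lem:F}}
\label{app:F}

For $\sigma\in\{0,\infty\}$, take an admissible $\Phi$ whose derivative vanishes at both endpoints. For $2\le\sigma<\infty$, put $g_N=\min\{\xi^{1-\sigma},N\}$ and $c_N=\int_0^1g_N\,d\xi$, so that $c_N\to\infty$. The functions $\Phi_N(\xi)=c_N^{-1}\int_0^\xi g_N$ tend to $1$ in $L^2$, while $[\Phi_N'^2]_\sigma\le\sigma/c_N$. In all these cases $F(\sigma)=0$.

Let $0<\sigma<2$. The integration operator $A:g\mapsto\int_0^\xi g$ from $L^2(\xi^{\sigma-1}d\xi)$ to $L^2(d\xi)$ is Hilbert--Schmidt. The operator $K=AA^*$ has the kernel
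\[
K(\xi,\zeta)=\frac{\min\{\xi,\zeta\}^{2-\sigma}}{2-\sigma}.
\]
Continuous functions are dense in $L^2(\xi^{\sigma-1}d\xi)$, so $F(\sigma)=\sigma/\|K\|$.

For the weights $j^{\sigma-1}$, the step kernels $q^{\sigma-2}r_{\alpha,\min(\lceil q\xi\rceil,\lceil q\zeta\rceil)}$ converge uniformly to $K(\xi,\zeta)$. Their operator norms are $q^{\sigma-3}T_\alpha$. This proves the statement about $T_\alpha$.

Put $\Lambda=1/\|K\|$ and $\gamma=3-\sigma\in(1,3)$. Since the kernel is positive, there is a solution of $\Phi=\Lambda K\Phi$ that is continuous, positive on $(0,1]$ and zero at $0$. The function $v(\xi)=\int_\xi^1\Phi$ is positive on $[0,1)$ and satisfies
\[
v''+\Lambda\xi^{\gamma-2}v=0,\qquad v'(0)=0,\qquad v(1)=0 .
\]
Two independent solutions of the differential equation are $\sqrt\xi\,J_{\pm1/\gamma}(2\sqrt\Lambda\,\xi^{\gamma/2}/\gamma)$. At $0$, the solution with the plus sign has nonzero derivative and the solution with the minus sign has zero derivative. So $v$ is a multiple of the latter. Its first zero is at $\xi=1$, which gives $2\sqrt\Lambda/\gamma=z_{-1/\gamma}$ and the equality in \eqref{eq:bessel}.

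For $\nu>-1$, the sums of the inverse fourth and inverse sixth powers of the positive zeros of $J_\nu$ are \cite[Sec.~15.51]{Watson}
\[
\Sigma_4=\frac1{16(\nu+1)^2(\nu+2)},\qquad
\Sigma_6=\frac1{32(\nu+1)^3(\nu+2)(\nu+3)} .
\]
Hence $\Sigma_6^{-1/3}<z_\nu^2<\Sigma_4/\Sigma_6=2(\nu+1)(\nu+3)$. With $\nu=-1/\gamma$, the upper bound is the inequality in \eqref{eq:bessel}. It shows that the continuous function $F$ tends to zero at both ends of $(0,2)$, so its maximum exists. On this interval the cubic in \eqref{eq:bessel} is largest at $\sigma=(14-2\sqrt{13})/9$, where it is smaller than $2.70$. Finally, the lower bound gives $F(3/4)>\frac{15}{16}(1449/64)^{1/3}>2.65$.

\end{document}
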